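\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,textheight=9in,textwidth=7in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Hypothesis}[Theorem]{Hypothesis}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmO}{\mathcal{O}}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}
\newcommand{\db}{\bar\partial}
\newcommand{\Es}{E^\mathrm{s}_+}
\newcommand{\Eu}{E^\mathrm{u}_-}
\newcommand{\Ess}{E^\mathrm{ss}}
\newcommand{\Ec}{E^\mathrm{c}}
\newcommand{\Euu}{E^\mathrm{uu}}
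\begin{document}
\begin{center}
{\Large\bf Persistence and removal of far-field branch points\\[2pt] in linear pointwise stability}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask whether a wave must inherit the branch points of its asymptotic states as singularities of its own pointwise Green's function. For far fields that are polynomial in the spectral parameter and satisfy a nondegeneracy condition, we characterize, up to an arbitrarily small shrinking, the domains on which a decaying perturbation can make the stable subspace analytic. The criterion is a labeling rule on the generalized absolute spectrum. We also exhibit a parabolic system with pointwise growth rate $1$ in which arbitrarily small, exponentially decaying potentials produce every growth rate in $[-1/2,1]$, although no compactly supported potential lowers the rate. For every finite $n$, this gives a $C^n$ system with a standing layer that is linearly pointwise stable, up to translation, while both of its end states are absolutely unstable. Branch points cannot be removed in this way when the equation is $C^\infty$ and the profile converges to a hyperbolic equilibrium.
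\end{abstract}

\section{Introduction}
A stability analysis for a front or a pulse usually begins at spatial infinity. In function spaces, Weyl's theorem justifies this: terms that decay as $|x|\to\infty$ do not move the essential spectrum. One proceeds in the same way for pointwise stability, where compactly supported disturbances are observed in a fixed window. Growth rates are then given by singularities of the Green's function in the spectral parameter $\lambda$, called \emph{pointwise spectral values} by Scheel \cite{scheel}. The far field contributes branch points, at which its stable or unstable spatial subspace ceases to be analytic; see \cite{hs,ahs}. A wave whose far field has an unstable branch point is expected to be pointwise unstable; see for instance \cite[\S2.3]{fhss}.

The formulation in \cite{scheel} involves two different stable subspaces. One, $\Es(\lambda)$, belongs to the asymptotic equation and supplies the boundary conditions for the inverse power method developed there. The other, $\Es(0;\lambda)$, consists of the initial values of decaying solutions and determines the Green's function. By the gap lemma \cite{gz,ks}, the two have the same singularities when the coefficients converge fast enough. Slower convergence can create additional singularities \cite{ss04}. We are concerned with the opposite possibility:
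\begin{center}
\emph{Can a perturbation that decays at infinity remove a branch point of the far field?}
\end{center}

Our first result, Theorem \ref{t:class}, says when it can. The curves on which two spatial eigenvalues have equal real parts cut a domain $\Omega\subset\C$ into chambers. We assume that these curves are nondegenerate and give three rules for labeling the chambers. If the rules cannot be met, then no decaying perturbation makes $\Es(0;\lambda)$ analytic in $\Omega$, regardless of its size or rate of decay. If they can be met and the far field is polynomial in $\lambda$, then an arbitrarily small, exponentially decaying perturbation of lower degree does so on any relatively compact subdomain.

Our second result, Theorem \ref{t:ex}, shows that removal can change the stability of a partial differential equation. We give a parabolic system with an absolute instability, caused by a simple branch point, that becomes pointwise exponentially stable after adding a small, finely tuned, exponentially decaying potential. Every truncation of the potential restores the instability. For nonlinear waves with hyperbolic end states, the answer to the question then depends on regularity: removal occurs for nonlinearities of class $C^n$, for any finite $n$, and never for nonlinearities of class $C^\infty$.

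The closest work on waves is by Faye, Holzer, Scheel, and Siemer \cite{fhss}, who conjecture that inhomogeneous coupling can \emph{raise} pointwise growth rates up to the absolute spectrum. We are not aware of earlier results that lower them past a branch point. Several of our tools come from elsewhere. Lemma \ref{l:slit} is an analogue, for systems of differential equations, of Buslaev's theorem on singularities of limit-periodic continued fractions \cite{buslaev}; we prove it using subharmonicity of Lyapunov exponents \cite{cs}. The perturbations are produced by the $\db$-dressing method of inverse scattering \cite{bc,zm}, with cutoffs in the spirit of \cite{mm}. The local description of labelings is an elementary instance of the structure of piecewise harmonic subharmonic functions \cite{bb}.

\paragraph{Outline.} We fix the setting and derive the basic obstruction in \S\ref{s:2}. The labeling criterion is stated and proved in \S\ref{s:3}. We construct the stabilizing potentials in \S\ref{s:4}, turn to nonlinear waves in \S\ref{s:5}, and close with open questions in \S\ref{s:6}.

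\section{Stable subspaces without a rate of convergence}\label{s:2}

\subsection{Tails and the generalized absolute spectrum}
Let $\Omega\subset\C$ be a domain and let $A_+(\lambda)\in\C^{N\times N}$ be analytic in $\Omega$. We study
\begin{equation}\label{e:ode}
u_x=A(x;\lambda)u,\qquad x\geq0,
\end{equation}
with evolution operator $\Phi(x,y;\lambda)$. We call $A$ a \emph{tail} of $A_+$ if it is continuous, analytic in $\lambda$, and converges to $A_+$ as $x\to\infty$, locally uniformly in $\Omega$.

Order the eigenvalues of $A_+(\lambda)$ so that $\Re\nu_1\leq\ldots\leq\Re\nu_N$, and set
\[
\Sigma_j=\{\lambda\in\Omega\,|\,\Re\nu_j=\Re\nu_{j+1}\},\qquad \Sigma=\Sigma_1\cup\ldots\cup\Sigma_{N-1}.
\]
The set $\Sigma$ is the generalized absolute spectrum of \cite{rss}. For $\lambda\notin\Sigma_j$, let $F_j(\lambda)$ be the spectral subspace of $\nu_1,\ldots,\nu_j$. By roughness of exponential dichotomies \cite{coppel}, there is a unique family of subspaces $F_j(x;\lambda)$ that is invariant under \eqref{e:ode} and converges to $F_j(\lambda)$. It is analytic in $\lambda\in\Omega\setminus\Sigma_j$. We set $F_0=\{0\}$ and $F_N=\C^N$.

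Fix a reference point $\lambda_0\in\Omega$ at which $A_+$ is hyperbolic with $k$ stable eigenvalues, $0<k<N$. Then $\Sigma_k$ is the absolute spectrum \cite{ss00}, and for $\lambda$ near $\lambda_0$,
\[
\Es(\lambda)=F_k(\lambda),\qquad \Es(0;\lambda)=F_k(0;\lambda).
\]
We say that such a germ \emph{continues to $\Omega$} if it extends to a single-valued analytic map from $\Omega$ to the Grassmannian.

On the whole line, one defines $\Eu(0;\lambda)$ in the same way. If $\lambda_0$ is not an eigenvalue, let $P(\lambda)$ be the projection onto $\Es(0;\lambda)$ along $\Eu(0;\lambda)$. The Green's function is
\begin{equation}\label{e:green}
\Phi(x,0)P\Phi(0,y)\ \text{ for }x>y,\qquad -\Phi(x,0)(I-P)\Phi(0,y)\ \text{ for }x<y.
\end{equation}
It therefore extends analytically to $\Omega$ exactly when both subspaces continue to $\Omega$ and remain complementary; compare \cite[\S2.2]{scheel}.

\subsection{An obstruction to continuation}

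\begin{Lemma}[No continuation from both sides]\label{l:slit}
Let $D\subset\Omega$ be an open disk such that $D\cap\Sigma_j$ is nonempty and has measure zero. Then, for any tail, no analytic family of subspaces on $D$ agrees with $F_j(0;\cdot)$ on all of $D\setminus\Sigma_j$.
\end{Lemma}
\begin{proof}
Let $h_i=\Re(\nu_1+\ldots+\nu_i)$, with $h_0=0$, and let $T_+^i(\lambda)$ generate the flow that $A_+$ induces on $\bigwedge^i\C^N$. The continuous function $-h_i$ is the locally bounded, pointwise limit of the subharmonic functions $x^{-1}\log\|\exp(-xT^i_+)\|$ as $x\to\infty$. Hence every $h_i$ is superharmonic.

Suppose that an analytic family as in the statement exists. Represent it by a nowhere vanishing analytic vector $\psi(0;\lambda)\in\bigwedge^j\C^N$, and let $\psi(x;\lambda)$ be its evolution under \eqref{e:ode}. The functions $x^{-1}\log|\psi(x;\lambda)|$, $x\geq1$, are subharmonic and locally uniformly bounded in $D$. For $\lambda\notin\Sigma_j$, the direction of $\psi$ converges to the eigenline of $T^j_+$ with eigenvalue $\nu_1+\ldots+\nu_j$, so that $\partial_x\log|\psi|\to h_j(\lambda)$. These functions thus converge to $h_j$ almost everywhere, and $h_j$ is subharmonic in $D$. Consequently,
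\[
\Re\nu_{j+1}-\Re\nu_j=h_{j+1}+h_{j-1}-2h_j
\]
is superharmonic. It is nonnegative and has a zero in $D$, so it vanishes identically. This contradicts the assumption on the measure of $\Sigma_j$.
\end{proof}

\begin{Example}[Slits persist]
Suppose that $\Sigma_k$ is nonempty, has measure zero, and does not disconnect $\Omega$. A continuation of $\Es(0;\cdot)$ would agree with $F_k(0;\cdot)$ on $\Omega\setminus\Sigma_k$, so no tail admits one. This covers $w_t=w_{xx}+cw_x+w$ in any disk that contains the branch point $1-c^2/4$.
\end{Example}

\section{Which branch points can be removed}\label{s:3}

\subsection{Labelings}
A \emph{cluster} at $\lambda$ is a maximal set of eigenvalues of $A_+(\lambda)$ with a common real part. We use indices $a,b,c$ for local branches of eigenvalues, as opposed to positions in the ordering.

\begin{Hypothesis}[Nondegenerate clusters]\label{h:g}
At every point of $\Omega$, every cluster is one of the following:
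\begin{itemize}
\item[(a)] one simple eigenvalue;
\item[(b)] two simple eigenvalues with $(\nu_a-\nu_b)'\neq0$;
\item[(c)] three simple eigenvalues with $(\nu_a-\nu_c)'$ and $(\nu_b-\nu_c)'$ linearly independent over $\R$;
\item[(d)] one double eigenvalue, at which $(\nu_a-\nu_b)^2$ has a simple zero.
\end{itemize}
\end{Hypothesis}

Types (b), (c), and (d) give regular arcs, triple points, and end points of $\Sigma$, respectively. Thus $\Sigma$ is locally a finite union of real-analytic arcs, and we view it as a locally finite graph. Its vertices include all points of type (c) or (d). We choose enough vertices so that each open edge has a compact arc as its closure and is, for each $j$, either contained in $\Sigma_j$ or disjoint from it. An edge in $\Sigma_j$ is then disjoint from $\Sigma_{j\pm1}$. The components of $\Omega\setminus\Sigma$ are called \emph{chambers}. An edge may have the same chamber on both sides.

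\begin{Definition}[Admissible labelings]
An admissible labeling of $\Omega$ assigns to each chamber a set $J\subset\{1,\ldots,N\}$ with $k$ elements, such that
\begin{itemize}
\item[(L1)] $J=\{1,\ldots,k\}$ on chambers whose closure contains $\lambda_0$;
\item[(L2)] if an edge is not in $\Sigma_i$, then $|J\cap\{1,\ldots,i\}|$ is the same on its two sides;
\item[(L3)] if an edge is in $\Sigma_j$, then $J\cap\{j,j+1\}=\{j\}$ holds on at most one of its two sides.
\end{itemize}
\end{Definition}

We say that the eigenvalues $\nu_j$, $j\in J$, are \emph{selected}. When a selected eigenvalue meets an unselected one in real part, the rules allow two outcomes. Either the selection follows the same analytic branch, or it takes the branch with the larger real part on both sides.

\begin{Theorem}[Criterion for removal]\label{t:class}
Assume Hypothesis \ref{h:g}.
\begin{itemize}
\item[(i)] If $\Es(0;\cdot)$ continues to $\Omega$ for some tail, then $\Omega$ has an admissible labeling.
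\item[(ii)] Suppose that $\Omega$ has an admissible labeling and that $A_+$ is a polynomial of degree $d\geq1$. Let $\Omega'\Subset\Omega$ be a domain containing $\lambda_0$. Then there is $\alpha>0$ such that, for every $\varepsilon>0$, there is a smooth tail for which $\Es(0;\cdot)$ continues to $\Omega'$, and for which $A-A_+$ is a polynomial in $\lambda$ of degree less than $d$, with coefficients bounded by $\varepsilon\rme^{-\alpha x}$.
\end{itemize}
\end{Theorem}

\begin{Example}[Two eigenvalues]
For $N=2$, an admissible labeling exists exactly when no edge has the chamber of $\lambda_0$ on both sides. In that case, one assigns $\{1\}$ to this chamber and $\{2\}$ to all others. The branch points behind the first curves of absolute spectrum play no role.
\end{Example}

\begin{Example}[Lying behind the absolute spectrum is not enough]
The system $w_t=w_{xx}+w$, $y_t=y_x+(3-\rmi)y$ has spatial eigenvalues $\pm\sqrt{\lambda-1}$ and $\lambda-3+\rmi$. Take $\lambda_0=4$, so that $k=1$, and let $\Omega$ be a thin neighborhood of $[1,4]$. An arc of $\Sigma_1$ through $\lambda=2$ separates $\lambda_0$ from the branch point $1$ and forces the label $\{2\}$ behind it. The arc of $\Sigma_2$ that ends at $1$ then violates (L3). Hence no tail makes $\Es(0;\cdot)$ analytic in $\Omega$.
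\end{Example}

\begin{proof}[Proof of Theorem \ref{t:class}(i)]
Let $E(\lambda)$ be the continuation, and abbreviate $F_i=F_i(0;\lambda)$. On each component of $\Omega\setminus\Sigma_i$, the dimension of $E\cap F_i$ takes a constant value $d_i$ outside a discrete set. On a chamber, the $F_i$ form a complete flag, and we set $J=\{j\,|\,d_j>d_{j-1}\}$. Then (L1) is clear, and (L2) holds because $|J\cap\{1,\ldots,i\}|=d_i$.

Suppose that (L3) fails on an edge in $\Sigma_j$. Take a small disk $D$, centered on this edge, in which the dimensions of $E\cap F_{j\pm1}$ are constant. Then $(E\cap F_{j+1})+F_{j-1}$ is an analytic family of $j$-dimensional subspaces in $D$. Since $j+1\notin J$ on either side, we have $E\cap F_{j+1}=E\cap F_j$ on a dense subset of $D\setminus\Sigma_j$. The family therefore equals $F_j$ on $D\setminus\Sigma_j$, contradicting Lemma \ref{l:slit}.
\end{proof}

\subsection{Tails from a $\db$-problem}
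Write $\db=\partial/\partial\bar\lambda$, and let $\mathcal{C}f=f*\frac{1}{\pi\lambda}$ be the Cauchy transform. On functions supported in a fixed disk, $\mathcal{C}$ maps $L^4$ boundedly into $L^\infty(\C)$ and into $W^{1,4}_\mathrm{loc}$. Moreover, $\db\mathcal{C}f=f$, and $\mathcal{C}f=\rmO(1/\lambda)$ at infinity \cite{vekua}. For matrix functions $R(\lambda)$ supported in that disk and $\alpha>0$, set
\[
R(x)=\rme^{xA_+}R\,\rme^{-xA_+},\qquad \|R\|_\alpha=\sup_{x\geq0}\rme^{\alpha x}\|R(x)\|_{L^4}.
\]
Throughout, $\chi(x)$ is a smooth function with $\chi=0$ for $x\leq0$ and $\chi=1$ for $x\geq1$.

\begin{Lemma}[Dressing]\label{l:dress}
Let $A_+$ be a polynomial of degree $d\geq1$. Each $R$ with $\|R\|_\alpha$ sufficiently small determines a tail $A=A_++\chi W$ and an invertible matrix function $\Psi_R(\lambda)$ with the following properties.
\begin{itemize}
\item[(i)] $W(x;\lambda)$ is a polynomial in $\lambda$ of degree less than $d$. Its coefficients and each of their derivatives are $\rmO(\|R\|_\alpha\rme^{-\alpha x})$. If $A_+=A_0+\lambda A_1$, then $W=[m_1(x),A_1]$ for some matrix $m_1(x)$.
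\item[(ii)] The map $R\mapsto\Psi_R$ is analytic into $W^{1,4}$ of any disk, with $\Psi_0=I$ and $\db\Psi_R=\Psi_RR$. Near $\lambda_0$, we have $\Es(0;\lambda)=\Psi_R(\lambda)\Es(\lambda)$.
\item[(iii)] Let $E(\lambda)$ be a smooth family of subspaces on an open set such that
\begin{equation}\label{e:inv}
\db e+Re\in E\quad\text{for every smooth local section $e$ of $E$}.
\end{equation}
Then $\Psi_RE$ is analytic on that set.
\end{itemize}
\end{Lemma}
\begin{proof}
For $x\geq0$, solve $m=I+\mathcal{C}(mR(x))$ by a Neumann series in $L^\infty(\C)$. Since $\partial_xR(x)=[A_+,R(x)]$, the function $m-I$ and each of its $x$-derivatives are $\rmO(\|R\|_\alpha\rme^{-\alpha x})$. In particular, $m$ is invertible. At $\lambda=\infty$, we have $m=I+m_1(x)/\lambda+\ldots$ and $m_x=\rmO(1/\lambda)$.

The matrix $\Psi=m\,\rme^{xA_+}$ satisfies $\db\Psi=\Psi R$. Because $R$ does not depend on $x$, the derivative $\Psi_x$ satisfies the same equation. Hence $\db(\Psi_x\Psi^{-1})=0$, and
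\[
W:=\Psi_x\Psi^{-1}-A_+=(m_x+[m,A_+])m^{-1}
\]
is entire. It is $\rmO(|\lambda|^{d-1})$, hence a polynomial. Evaluating the formula on the unit circle bounds the coefficients, and letting $\lambda\to\infty$ identifies $W$ when $d=1$. This proves (i).

Let $\Psi_R=\Phi(0,1;\lambda)\Psi(1;\lambda)$, where $\Phi$ is the evolution for $A_++\chi W$. The first factor is entire in $\lambda$, and both factors are analytic in $R$. For $x\geq1$, the subspaces $\Psi(x)\Es(\lambda)=m(x)\Es(\lambda)$ are invariant and converge to $\Es(\lambda)$. This gives (ii).

For (iii), note that $\db(\Psi_Re)=\Psi_R(\db e+Re)\in\Psi_RE$. Thus $\db$ maps $W^{1,4}$-sections of $\Psi_RE$ into $\Psi_RE$. Writing $\Psi_RE$ locally as the range of $\binom{I}{H}$, we find $\db H=0$, so $H$ is analytic.
\end{proof}

\subsection{From labelings to tails}
It remains to turn a labeling into a pair $(E,R)$ that satisfies \eqref{e:inv}.

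\begin{proof}[Proof of Theorem \ref{t:class}(ii)]
\emph{Step 1: Local models.} Fix $\lambda_1\in\Omega$. Let $\C^N=\bigoplus_iV_i(\lambda)$ be the spectral decomposition given by the clusters at $\lambda_1$, continued to a small disk and ordered by increasing real part. By (L2), the number of selected eigenvalues in $V_i$ is constant in this disk, and the selection in $V_i$ changes only where two eigenvalues of $V_i$ have equal real parts. If none or all of them are selected, set $M_i=\{0\}$ or $M_i=V_i$. Otherwise, we proceed by type. We write $e_a$ for analytic eigenvectors, with any normalization, and $f_a$ for the dual basis.

In type (b), the rules say that the selected eigenvalue is the rightmost member of a fixed set $S$ of one or two branches. We set $M_i=\mathrm{span}\sum_{a\in S}e_a$.

In type (c), use $\Re(\nu_a-\nu_c)$ and $\Re(\nu_b-\nu_c)$ as local coordinates. The sum of $\Re(\nu-\nu_c)$ over the selected $\nu$ is linear on each of six sectors. On two adjacent sectors, it is linear or the maximum of two linear functions, by (L2) and (L3). It is therefore convex and equals the maximum of its linear pieces. If one eigenvalue is selected, it is thus the rightmost member of the set $S$ of branches that are selected in some sector, and we set $M_i=\mathrm{span}\sum_{a\in S}e_a$. If two are selected, the omitted one is the leftmost member of the set $S$ of branches that are omitted in some sector, and we set $M_i=V_i\cap\ker\sum_{a\in S}f_a$.

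In type (d), the two sides of the arc are connected around its end point, so (L3) forces the selection of the right eigenvalue of the pair. We let $M_i\subset V_i$ be any analytic line that is not the eigenline at $\lambda_1$.

We call $M=\bigoplus_iM_i$ a \emph{model} at $\lambda_1$. Two models at the same point differ by an invertible analytic matrix that commutes with $A_+$. In type (d), this holds because both lines are spanned by cyclic vectors.

\emph{Step 2: Compatibility of models.} Call a smooth matrix function $g$ \emph{triangular} at $\lambda_1$ if, near $\lambda_1$,
\[
g=g_0+g_1,\qquad g_0\text{ invertible},\quad [g_0,A_+]=0,\qquad g_1V_i\subset\textstyle\bigoplus_{l<i}V_l.
\]
Such germs form a group, and they are also triangular at all nearby points. Call a smooth family $E$ \emph{tame} at $\lambda_1$ if $E=gM$ near $\lambda_1$, with $g$ triangular and $M$ a model at $\lambda_1$.

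We claim that tameness is an open condition. It suffices to show that a model at $\lambda_1$ is tame at each nearby $\lambda_2\neq\lambda_1$. Consider a line spanned by $\sum_Se_a$; near $\lambda_2$, this includes type (d), with $S$ consisting of both branches. Let $S'\subset S$ contain the members that are rightmost at $\lambda_2$, and pick $a\in S'$. The triangular matrix $I+\sum_{b\in S\setminus S'}e_bf_a$ maps the sum over $S'$ to the sum over $S$, and the former spans a model at $\lambda_2$. For a plane $\ker\sum_Sf_a$, let $S'$ contain the members of $S$ that are leftmost at $\lambda_2$, and pick $a\in S'$. The triangular matrix $I+\sum_{b\in S\setminus S'}e_af_b$ maps the plane to the kernel of the sum over $S'$, which is a model at $\lambda_2$. This proves the claim.

\emph{Step 3: A tame family on $\Omega$.} Near each vertex, let $E$ be a model. This defines tame germs along the two ends of each edge. Along the remaining compact subarc, all eigenvalues are simple and the clusters do not change. Choose an analytic eigenbasis in a thin neighborhood of the subarc. In this basis, triangular functions are the smooth maps into a fixed connected Lie group, and a constant subspace $M_*$ is a model at all points of the subarc. At its two end points, we have $E=g_\pm M_*$. By connectedness, there is a smooth map $g$ into the group with the germs $g_\pm$ at these points, and we set $E=gM_*$. We now have compatible tame germs along $\Sigma$, hence a tame family in a neighborhood of $\Sigma$.

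In a chamber with label $J$, the model is $\mathrm{span}\{e_j\,|\,j\in J\}$. A family is tame there exactly when it is the graph over this model of a smooth map $H$ with $He_j\in\mathrm{span}\{e_i\,|\,i<j,\ i\notin J\}$. This condition is linear in $H$. Multiplying $H$ by a cutoff function that equals one near $\Sigma$, we obtain a tame family $E$ on all of $\Omega$. By (L1) and continuity, $E=\Es(\lambda)$ near $\lambda_0$.

\emph{Step 4: The matrix $R$.} Where $E=gM$, condition \eqref{e:inv} holds with $R=-(\db g)g^{-1}$. This matrix is the sum of a part that commutes with $A_+$ and a part that maps each $V_i$ into $\bigoplus_{l<i}V_l$. The second part decays exponentially under conjugation with $\rme^{xA_+}$, locally uniformly in $\lambda$. Since \eqref{e:inv} is affine in $R$, a finite partition of unity gives smooth $R_0$ and $R_1$, compactly supported in $\Omega$, such that $(E,R_0+R_1)$ satisfies \eqref{e:inv} in $\Omega'$, $[R_0,A_+]=0$, and $\|R_1\|_\alpha<\infty$ for some $\alpha>0$.

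A cluster of type (d) carries a Jordan block, since its discriminant would otherwise vanish to second order. Hence $A_+(\lambda)$ is cyclic throughout $\Omega$, and $R_0=\sum_{i<N}r_iA_+^i$ with smooth, compactly supported $r_i$. For $x_0>0$, set
\[
G=\exp\Big(x_0A_++\sum_{i<N}(\mathcal{C}r_i)A_+^i\Big).
\]
Then $G$ commutes with $A_+$ and $\db G=GR_0$. Therefore $GE$ satisfies \eqref{e:inv} in $\Omega'$ with $R=GR_1G^{-1}$. Moreover, $\|R\|_\alpha=\rmO(\rme^{-\alpha x_0})$, and $GE=\Es(\lambda)$ near $\lambda_0$. For large $x_0$, Lemma \ref{l:dress} provides the tail, and $\Psi_RGE$ is the required continuation.
\end{proof}

\section{Stabilizing an absolute instability}\label{s:4}

Pointwise stability requires more than Theorem \ref{t:class} provides. We need to treat both ends of the line, and we need to keep the two continued subspaces from intersecting. We carry this out for
\[
w_t=\mathcal{L}_Vw:=\delta w_{xx}+Cw_x+(B+V(x))w,\qquad x\in\R,\quad w\in\C^4,
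\]
where $p=-1+8\rmi$, $q=-3-8\rmi$, and
\[
B=\begin{pmatrix}1-32\rmi&32+4\rmi&-2+8\rmi&0\\16&p&0&0\\0&16&p&0\\0&0&0&q\end{pmatrix},\qquad
C=\begin{pmatrix}0&0&0&1\\0&0&0&0\\0&0&0&0\\1&0&0&0\end{pmatrix}.
\]
Real and imaginary parts turn this into a real system with eight components. The \emph{pointwise growth rate} $\sigma(V)$ is the infimum of all $\sigma$ such that $\|1_K\rme^{t\mathcal{L}_V}1_K\|_{L^2\to L^2}=\rmO(\rme^{\sigma t})$ for every bounded interval $K$.

\begin{Theorem}[Small decaying potentials prescribe the growth rate]\label{t:ex}
For each sufficiently small $\delta>0$, there is $\alpha>0$ such that the following hold.
\begin{itemize}
\item[(i)] We have $\sigma(0)=1$, and $\sigma(V)\geq1$ for every bounded $V$ with compact support.
\item[(ii)] For every $\sigma_*\in[-1/2,1]$ and $\varepsilon>0$, there is a smooth matrix potential $V$ with
\[
|V(x)|\leq\varepsilon\rme^{-\alpha|x|},\qquad \sigma(V)=\sigma_*.
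\]
Each derivative of $V$ is $\rmO(\rme^{-\alpha|x|})$.
\end{itemize}
\end{Theorem}

\begin{Remark}
Take $\sigma_*=-1/2$. Replacing $V$ by zero outside $[-L,L]$ gives a growth rate of at least $1$, for every $L$. This replacement is what one makes when imposing asymptotic boundary conditions, as in \cite{scheel}. Exponential convergence of the coefficients is therefore not enough to justify that step. The example also shows that pointwise growth rates fail to be lower semicontinuous at $V=0$, in addition to the failure of upper semicontinuity for pointwise spectra discussed in \cite{hs,scheel}.
\end{Remark}

\subsection{The far field}
Let $A_+(\lambda)\in\C^{8\times8}$ be the matrix of $\mathcal{L}_0w=\lambda w$ in the variables $(w,w_x)$. Expanding the determinant gives
\[
\det(\zeta-\nu C-B)=(\zeta-1)(\zeta-q)(\zeta-\bar p)^2-\nu^2(\zeta-p)^2.
\]
The eigenvalues of $A_+(\lambda)$ are therefore the solutions of
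\begin{equation}\label{e:disp}
\nu^2=\Delta_0(\lambda-\delta\nu^2),\qquad \Delta_0(\zeta)=(\zeta-1)(\zeta-q)\Big(\frac{\zeta-\bar p}{\zeta-p}\Big)^2=(\zeta+1+20\rmi)^2+\rmO(1),
\end{equation}
where the error is bounded away from $\zeta=p$.

\paragraph{Spectrum.} Large solutions of $\Delta_0(\zeta)=-\xi^2$, $\xi\in\R$, have $\Re\zeta\to-1$. Those with $\Re\zeta\geq-7/8$ thus satisfy $|\zeta|<\rho$ for some $\rho>1$. The spectrum of $\mathcal{L}_0$ consists of the points $\zeta-\delta\xi^2$. For every $\delta>0$, it therefore avoids the closed set
\[
\Pi=\{\Re\lambda\geq-7/8\}\setminus\{\Re\lambda<\rho,\ |\Im\lambda|<\rho\}.
\]
Since $\mathcal{L}_0$ is sectorial, its resolvent is bounded on $\Pi$. Hence $\Pi$ also lies in the resolvent set of $\mathcal{L}_V$ for small $V$.

\paragraph{An arc on which two eigenvalues have changed order.} In the half-plane $\mathbb{H}=\{\Re\lambda>-1\}$, cut along $(-1,1]$, define
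\[
\gamma_0(\lambda)=\sqrt{\lambda-1}\,\sqrt{\lambda-q}\;\frac{\lambda-\bar p}{\lambda-p},
\]
with principal roots. Let $\mathbb{B}$ be the open disk such that $\mathbb{B}\cap\mathbb{H}$ consists of the points of $\mathbb{H}$ from which the segment $[\bar p,p]$ is seen under an angle greater than $5\pi/6$. At $\lambda=1$, this angle is $\pi-2\arctan\frac14$, and $\arctan\frac14<\pi/12$. So $\mathbb{B}$ contains the part in $\mathbb{H}$ of the triangle with corners $1,p,\bar p$, and in particular $(-1,1]$. On the arc $\partial\mathbb{B}\cap\mathbb{H}$, we consequently have
\[
|\arg(\lambda-1)|<\frac{7\pi}{12},\qquad 0<\arg(\lambda-q)<\frac\pi2,\qquad \arg\frac{\lambda-\bar p}{\lambda-p}=\frac{5\pi}6.
\]
This gives $13\pi/24<\arg\gamma_0<33\pi/24$, so that
\begin{equation}\label{e:arc}
\Re\gamma_0<0\quad\text{on }\partial\mathbb{B}\cap\mathbb{H}.
\end{equation}
Let $\Omega_1\Subset\Omega_2\Subset\Omega_3\Subset\mathbb{H}$ be disks with a common real center $\lambda_0>\rho$ and radii in $(\lambda_0+0.9,\lambda_0+1)$. We take $\lambda_0$ so large that $\lambda_0\notin\overline{\mathbb{B}}$, that $\Re\gamma_0(\lambda_0)>0$, and that $\Omega_1$ contains the rectangle $[-7/8,\rho]+\rmi[-\rho,\rho]$. None of these choices depends on $\delta$.

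\paragraph{Small diffusion.} Fix $b>1+\sup_{\Omega_3}|\Delta_0|^{1/2}$. Solutions of \eqref{e:disp} with $\lambda\in\overline{\Omega_3}$ and $|\Re\nu|\leq b$ stay bounded as $\delta\to0$. Indeed, $\zeta=\lambda-\delta\nu^2$ has $\Re\zeta\geq\Re\lambda-\delta b^2$ and so stays away from $p$. Hence $\zeta=\pm\nu+\rmO(1)$, whereas $|\Im\zeta|\leq2\delta b|\Im\nu|+\rmO(1)$.

By Hurwitz's theorem, for small $\delta$ these solutions are exactly $\pm\sqrt{\Delta(\lambda)}$, where $\Delta$ is analytic and uniformly close to $\Delta_0$ in $\Omega_3$. By \eqref{e:disp}, the only zero of $\Delta$ is $\lambda=1$, and it is simple. The other six eigenvalues are symmetric under $\nu\mapsto-\nu$. We fix such a $\delta$ and obtain an analytic spectral splitting on $\Omega_3$,
\[
\C^8=\Ess\oplus\Ec\oplus\Euu,
\]
with dimensions $3$, $2$, $3$, corresponding to $\Re\nu<-b$, $|\Re\nu|\leq b$, and $\Re\nu>b$.

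Near $\overline{\Omega_2}\setminus\mathbb{B}$, let $\gamma$ be the root of $\Delta$ close to $\gamma_0$. Let $e_\pm$ be analytic eigenvectors for $\pm\gamma$, with dual left eigenvectors $f_\pm$. Then $\Es(\lambda)=\Ess\oplus\mathrm{span}\,e_-$ near $\lambda_0$. By \eqref{e:arc}, we can fix $\alpha>0$ with $2\Re\gamma<-\alpha$ on $\partial\mathbb{B}\cap\overline{\Omega_2}$.

\paragraph{Dressing produces potentials.} The coefficient of $\lambda$ in $A_+$ is $\delta^{-1}\left(\begin{smallmatrix}0&0\\I&0\end{smallmatrix}\right)$. The perturbation in Lemma \ref{l:dress} therefore has the block form $\chi W=\left(\begin{smallmatrix}W_1&0\\W_2&-W_1\end{smallmatrix}\right)$. The substitution $w=u_1$, $w_x=u_2+W_1u_1$ is the identity at $x=0$ and turns \eqref{e:ode} into $\mathcal{L}_Vw=\lambda w$, with
\begin{equation}\label{e:V}
V=-\delta\,(W_2+W_1'+W_1^2)-CW_1.
\end{equation}
This potential is smooth and vanishes for $x\leq0$. It and each of its derivatives are $\rmO(\|R\|_\alpha\rme^{-\alpha x})$.

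\subsection{Continuation with prescribed intersections}

\begin{Proposition}[One half-line]\label{p:half}
Let $\Omega$ be $\Omega_1$ or $\Omega_2$, let $\Omega^\mathrm{f}=\Omega\setminus\overline{\mathbb{B}}$, and let $\Lambda\subset\Omega\cap\mathbb{B}$ be finite. Let $E_*(\lambda)$ be an analytic family of four-dimensional subspaces near $\overline\Omega$ such that
\begin{itemize}
\item[(a)] $E_*\cap\Ess=\{0\}$ and $E_*+\Ess+\Ec=\C^8$ on $\overline\Omega$;
\item[(b)] $E_*\cap(\Ess\oplus\mathrm{span}\,e_-)=\{0\}$ on $\overline{\Omega^\mathrm{f}}$.
\end{itemize}
Then there are $R$, with $\|R\|_\alpha$ arbitrarily small, for which $\Es(0;\cdot)$ continues to $\Omega$ and intersects $E_*$ nontrivially exactly on $\Lambda$. The continuation has the form $\Psi_R(\Ess\oplus\ell)$, where $\ell(\lambda)\subset\Ec$ is a continuous family of lines and $\ell=\mathrm{span}\,e_-$ on $\Omega^\mathrm{f}$.
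\end{Proposition}
\begin{proof}
The idea is to write the stable subspace in a chart that has the intersections with $E_*$ at infinity. We approximate its coordinate by Runge's theorem and remove the error with the inverse function theorem.

\emph{The chart.} Let $U$ be a small, smoothly bounded neighborhood of $\overline{\Omega^\mathrm{f}}$. Choose $\eta>0$ so small that $Q=\{\lambda\in\Omega\cap\mathbb{B}\,|\,\mathrm{dist}(\lambda,\Omega^\mathrm{f})<\eta\}$ lies in $U$ and $2\Re\gamma\leq-\alpha$ on $Q$. For $r\in L^4(Q)$, extended by zero, set $R=r\,e_+f_-$. Then $R(x)=\rme^{2\gamma x}R$, so $\|R\|_\alpha=\rmO(\|r\|_{L^4})$.

Choose analytic bases $b_i$ of $\Ess$ and $c_i$ of $E_*$. Since $Rb_i=0$, the vectors $\Psi_Rb_i$ are analytic in $\lambda$, and so is the linear form
\[
\omega_r(y)=\det(\Psi_Rb_1,\Psi_Rb_2,\Psi_Rb_3,y,c_1,\ldots,c_4).
\]
The plane $\Psi_R\Ec$ is analytic by Lemma \ref{l:dress}(iii). By (a), the restriction of $\omega_0$ to $\Ec$ vanishes nowhere on $\overline\Omega$. B\'ezout's identity for analytic functions gives an analytic linear form $\tilde\omega$ near $\overline\Omega$ such that $\omega_0$ and $\tilde\omega$ are independent on $\Ec$. For small $r$, the forms $\omega_r$ and $\tilde\omega$ are then independent on $\Psi_R\Ec$. By (b),
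\[
\mu(r)=\frac{\tilde\omega(\Psi_Re_-)}{\omega_r(\Psi_Re_-)}
\]
defines an analytic map from a neighborhood of $0\in L^4(Q)$ into the Banach algebra $W^{1,4}(U)$. From $\db(\Psi_Re_-)=r\Psi_Re_+$, we obtain
\[
\db\mu(r)=r\,\frac{\tilde\omega(\Psi_Re_+)\,\omega_r(\Psi_Re_-)-\tilde\omega(\Psi_Re_-)\,\omega_r(\Psi_Re_+)}{\omega_r(\Psi_Re_-)^2}.
\]
So $\mu(r)$ is analytic in $\Omega^\mathrm{f}$. At $r=0$, the fraction is an analytic function $\beta$ without zeros on $\overline U$. It follows that
\begin{equation}\label{e:lin}
\mu'(0)r=\mathcal{C}(\beta r)+\mathcal{K}r,
\end{equation}
where $\mathcal{K}$ maps $L^4(Q)$ boundedly into the bounded analytic functions on $U$.

\emph{Surjectivity.} Let $\mathcal{Y}$ and $\mathcal{Z}$ be the spaces of analytic functions in $W^{1,4}(\Omega^\mathrm{f})$ and $W^{1,4}(\Omega)$, respectively. We claim that
\[
L^4(Q)\times\mathcal{Z}\to\mathcal{Y},\qquad (r,z)\mapsto\mu'(0)r+z,
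\]
has a bounded right inverse. The circles $\partial\Omega$ and $\partial\mathbb{B}$ cross transversally, so $\Omega^\mathrm{f}$ is a Lipschitz Jordan domain. There is thus a bounded linear extension $f\mapsto\tilde f$ from $\mathcal{Y}$ to $W^{1,4}(\C)$, with support in the $\eta$-neighborhood of $\Omega^\mathrm{f}$. From $\tilde f=\mathcal{C}\db\tilde f$, we get
\[
f=\mathcal{C}(\beta r_f)+z_f,\qquad r_f=\beta^{-1}1_Q\,\db\tilde f,\qquad z_f=\mathcal{C}(1_{\C\setminus\Omega}\,\db\tilde f)\in\mathcal{Z}.
\]
Next, represent $\mathcal{K}r$ by Cauchy's formula on a contour in $U$ around $\overline{\Omega^\mathrm{f}}$. Replace the integral by Riemann sums, and approximate each Cauchy kernel by a polynomial, using Runge's theorem. This shows that $\mathcal{K}:L^4(Q)\to\mathcal{Y}$ is a norm limit of finite-rank operators $\mathcal{K}_n$ whose values are polynomials. By \eqref{e:lin},
\[
\mu'(0)r_f+(z_f-\mathcal{K}_nr_f)=f+(\mathcal{K}-\mathcal{K}_n)r_f.
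\]
For large $n$, the right-hand side is an invertible operator applied to $f$. This proves the claim.

\emph{Conclusion.} By the inverse function theorem, the map $(r,z)\mapsto\mu(r)+z$ sends every neighborhood of $(0,0)$ onto a neighborhood of $\mu(0)$ in $\mathcal{Y}$. Since $\mu(0)$ is analytic in $U$, that neighborhood contains a polynomial, and therefore also a rational function $\varphi$ whose finite poles are exactly $\Lambda$. We thus find arbitrarily small $r$ such that $\mu(r)=\varphi-z$ on $\Omega^\mathrm{f}$. The function $\hat\mu=\varphi-z$ is meromorphic in $\Omega$, with poles exactly at $\Lambda$. Define $\ell$ through
\[
\Psi_R\ell=\{y\in\Psi_R\Ec\,|\,\tilde\omega(y)=\hat\mu\,\omega_r(y)\},
\]
reading the condition as $\omega_r(y)=0$ at the poles. Then $\Psi_R(\Ess\oplus\ell)$ is analytic in $\Omega$. We have $\ell=\mathrm{span}\,e_-$ on $\Omega^\mathrm{f}$, so this family continues $\Es(0;\cdot)$. It intersects $E_*$ exactly where $\omega_r$ vanishes on $\Psi_R\ell$, that is, on $\Lambda$.
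\end{proof}

\subsection{Growth rates}

\begin{proof}[Proof of Theorem \ref{t:ex}]
We first relate $\sigma(V)$ to the projection $P$, following the constant-coefficient argument in \cite[\S2.3]{hs}.

\emph{Upper bounds.} Let $V$ be small and decaying, and suppose that $P$ continues analytically to $\Omega_1\cap\{\Re\lambda>\sigma_1\}$, where $-1/2\leq\sigma_1\leq1$. The intersection of this set with $\Pi$ is connected and contains $\lambda_0$. By \eqref{e:green}, the operator $1_K(\lambda-\mathcal{L}_V)^{-1}1_K$ therefore extends analytically to $\{\Re\lambda>\sigma_1\}$. In the inverse Laplace transform for $1_K\rme^{t\mathcal{L}_V}1_K$, we can then move the contour to a long vertical segment on $\Re\lambda=\sigma$, for any $\sigma>\sigma_1$, completed by two sectorial rays. Hence $\sigma(V)\leq\sigma_1$.

\emph{Lower bounds.} For any bounded, decaying $V$, we show that $P$ continues from large $\Re\lambda$ to $\{\Re\lambda>\sigma(V)\}$. The cutoff resolvents do so, as Laplace transforms. Let $w_y$ solve $\mathcal{L}_Vw=\lambda w$ with Cauchy data $y\in\C^8$ at $x=0$. The function $f=(\lambda-\mathcal{L}_V)(\chi w_y)$ is entire in $\lambda$ and supported in $[0,1]$. For large $\Re\lambda$,
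\[
(\lambda-\mathcal{L}_V)^{-1}f=w_{Py}-(1-\chi)w_y.
\]
Thus $w_{Py}$ continues analytically as a solution on $(1,2)$, and so do its Cauchy data $Py$.

\emph{Proof of (i).} For $V=0$, the projection $P$ is analytic in $\Omega_1\cap\{\Re\lambda>1\}$, because $\Delta$ has no zeros there. So $\sigma(0)\leq1$. Now suppose that $V$ has compact support and $\sigma(V)<1$. Transporting the range of $P$ beyond the support of $V$, we obtain a continuation of $\Es(\lambda)$ to a half-plane that contains $1$. The trace of $A_+$ on this subspace, minus its trace on $\Ess$, is an analytic square root of $\Delta$ near $1$. This is impossible at a simple zero.

\emph{Proof of (ii).} Let $\Theta=\mathrm{diag}(1,1,1,-1)$. The involution $\mathcal{R}(w,w_x)=(\Theta w,-\Theta w_x)$ anticommutes with $A_+$. It exchanges $\Ess$ with $\Euu$, and the line of $e_-$ with that of $e_+$. Its fixed vectors in $\Ec$ form an analytic line $\ell_0$, and $E_*=\Euu\oplus\ell_0$ satisfies (a) and (b) of Proposition \ref{p:half} on $\Omega_2$.

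Apply the proposition with this $E_*$ and $\Lambda=\emptyset$, and let $V_1$ be the resulting potential \eqref{e:V}. For the reflected potential $\Theta V_1(-x)\Theta$, the subspace $\Eu(0;\cdot)$ continues to $\Omega_2$ as
\[
(\mathcal{R}\Psi_R\mathcal{R})(\Euu\oplus\mathcal{R}\ell).
\]
Here $\mathcal{R}\ell$ is a line in $\Ec$, equal to $\mathrm{span}\,e_+$ on $\overline{\Omega_1^\mathrm{f}}$. Condition (a) holds for the sum of $\Euu$ and any line in $\Ec$, uniformly by compactness. Since $\Psi_R$ is as close to $I$ as we wish, $\Eu(0;\cdot)$ satisfies (a) and (b) on $\Omega_1$.

Apply the proposition again, on $\Omega_1$, with $E_*=\Eu(0;\cdot)$ and $\Lambda=\{\sigma_*\}$. Call the resulting potential $V_2$, and set $V(x)=\Theta V_1(-x)\Theta+V_2(x)$. Both subspaces now continue to $\Omega_1$, and they intersect only at $\sigma_*$. So $P$ is analytic in $\Omega_1\setminus\{\sigma_*\}$ and singular at $\sigma_*$. The upper and lower bounds give $\sigma(V)=\sigma_*$.
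\end{proof}

\section{Nonlinear waves: finite and infinite smoothness}\label{s:5}

\begin{Corollary}[A stable layer between absolutely unstable states]\label{c:layer}
For every $n\geq1$, there is a real system $v_t=\delta v_{xx}+\tilde Cv_x+f(v)$, with $v\in\R^9$, $\tilde C$ constant, and $f\in C^n$, that has a standing layer with the following properties. The linearization at either end state has pointwise growth rate $1$, caused by a branch point. The linearization at the layer is the direct sum of an operator with pointwise growth rate $-1/2$ and a self-adjoint operator whose spectrum is strictly negative, apart from the simple, isolated translation eigenvalue $0$. The end states can be taken to be hyperbolic equilibria of the steady-state equation.
\end{Corollary}
\begin{proof}
Take $V$ from Theorem \ref{t:ex} with $\sigma_*=-1/2$, and let $0<2n\kappa<\alpha$. Define $\tilde V(\tanh\kappa x)=V(x)$, and $\tilde V(a)=0$ for $|a|\geq1$. Since $\partial_a=\kappa^{-1}\cosh^2(\kappa x)\partial_x$, the $j$th derivative of $\tilde V$ is $\rmO(\rme^{(2j\kappa-\alpha)|x|})$. Hence $\tilde V\in C^n$. For $\vartheta\in\R$, consider
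\[
a_t=\delta a_{xx}+2\delta\kappa^2(a-a^3),\qquad w_t=\delta w_{xx}+Cw_x+(B-\rmi\vartheta+\tilde V(a))w.
\]
The linearization at $(\tanh\kappa x,0)$ is the direct sum of the linearization at the Allen--Cahn layer and $\mathcal{L}_V-\rmi\vartheta$. At $(\pm1,0)$, the second summand is $\mathcal{L}_0-\rmi\vartheta$. The shift by $\rmi\vartheta$ does not affect growth rates. For $\vartheta>\rho$, we have $\rmi\vartheta\in\Pi$, so the end states are hyperbolic.
\end{proof}

The restriction to finite $n$ is necessary. We say that a tail is \emph{expandable} if, for every $M>0$, the difference $A-A_+$ is a finite sum of terms $x^l\rme^{-\kappa x}A_{l,\kappa}(\lambda)$, with constant exponents $\Re\kappa>0$ and analytic coefficients, up to an error $\rmO(\rme^{-Mx})$ that is locally uniform in $\lambda$.

A profile that converges to a hyperbolic equilibrium of a $C^\infty$ vector field has expansions of this form. Indeed, it converges at some exponential rate $\eta$, and Taylor's formula together with variation of constants improves an expansion of order $M$ to one of order $M+\eta/2$. A tail is therefore expandable when it is a polynomial in $\lambda$ whose coefficients are smooth functions of such a profile. The following is an application of the classical Frobenius method. It does not require Hypothesis \ref{h:g}.

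\begin{Proposition}[Expandable tails remove nothing]\label{p:smooth}
If the tail is expandable and $\Es(0;\cdot)$ continues to $\Omega$, then $\Es(\cdot)$ continues to $\Omega$.
\end{Proposition}
\begin{proof}
Let $\psi_x=T(x;\lambda)\psi$ be the induced equation on $\bigwedge^k\C^N$, with limit $T_+$. Near $\lambda_0$, the sum $\tau=\nu_1+\ldots+\nu_k$ is a simple eigenvalue of $T_+$, strictly to the left of all others. Outside a discrete set $X\subset\Omega$, the multiplicities of the eigenvalues of $T_+$ are locally constant. So $\tau$ continues as a simple eigenvalue, with an analytic eigenvector $e$, to the universal cover $\mathcal{S}$ of $\Omega\setminus X$.

Take a domain $\mathcal{S}'\Subset\mathcal{S}$ that contains the base point near $\lambda_0$, and let $M>2+2\sup_{x,\mathcal{S}'}|T|$. We construct a finite sum
\[
\psi_M=\rme^{\tau x}\Big(e+\sum_{\Re\kappa>0}\rme^{-\kappa x}p_\kappa(x;\lambda)\Big),
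\]
with $p_\kappa$ polynomial in $x$, that solves the equation up to a residual $\rmO(\rme^{(\Re\tau-M+1)x})$. Proceeding by increasing $\Re\kappa$, we need to solve $p_\kappa'-(T_+-\tau+\kappa)p_\kappa=g_\kappa$ with $g_\kappa$ a known polynomial. This is possible over the field of meromorphic functions on $\mathcal{S}$, after splitting the matrix into an invertible and a nilpotent block. By the choice of $M$, the residual can be removed by variation of constants from $x=\infty$. Outside a discrete set of poles in $\mathcal{S}'$, we obtain an exact solution $\psi$, analytic in $\lambda$, with $\rme^{-\tau x}\psi\to e$.

Near the base point, $\psi(0;\lambda)$ represents $\Es(0;\lambda)$. By the identity theorem, it represents the assumed continuation wherever it is defined. The line spanned by $e$ is thus the limit, as $x\to\infty$, of a line that depends only on the underlying point of $\Omega$. Since $\mathcal{S}'$ was arbitrary, $\mathrm{span}\,e$ and $\tau$ are single-valued on $\Omega\setminus X$. Being locally bounded, $\tau$ extends across $X$. So does $\mathrm{span}\,e$, as a map into projective space, because it is the range of the adjugate of $\tau-T_+$. This line represents the continuation of $\Es(\cdot)$.
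\end{proof}

\section{Summary and outlook}\label{s:6}
Unlike the essential spectrum, the branch points of a far field need not survive a decaying perturbation. Under Hypothesis \ref{h:g}, and for polynomial far fields, the labeling rules decide where they can be removed. Removal can turn an absolute instability into pointwise decay. It relies on an exact cancellation, which is destroyed by truncation and is not available to expandable tails. Branch points computed from the asymptotic equation, as in \cite{scheel}, are therefore true obstructions to analytic continuation for $C^\infty$ waves with hyperbolic end states.

Several questions remain open. We have not treated clusters of four or more eigenvalues, which symmetries can enforce. We removed intersections of the two subspaces only in the example of \S\ref{s:4}, and we do not have a general formula for the smallest growth rate that decaying potentials can achieve. Finally, Corollary \ref{c:layer} is a statement about the linearization. The essential spectrum remains unstable, and we make no claim about nonlinear stability.

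\end{document}
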